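# The optimal observation time for δ-optimal consumption and investment under periodic volatility factors with unknown drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor with power utility $x^\gamma$, $0<\gamma<1$, observes a stochastic volatility market continuously and then trades over a fixed period. The volatility is a known smooth positive function of a $d$-dimensional periodic diffusion with identity diffusion matrix. The stock appreciation rate and the Borel factor drift are unknown, within known bounds. The expected utility loss must be at most $\delta$ for all such parameters. Put $k=2$ if the stock and factor noises are independent, and $k=1$ if they are imperfectly correlated.

We construct a sequential procedure with this guarantee. When the drift lies in a prescribed finite-dimensional linear model, its mean observation time is of order $\delta^{-1}$ for $d<4k$, $\delta^{-1}\sqrt{\ln(1/\delta)}$ for $d=4k$, and $\delta^{-2(d-2)/(d+4k-4)}$ for $d>4k$. If the volatility is nonconstant and the risk premium is nonzero, this order cannot be improved at any drift strictly inside the bound, and for $d>2k$ a fixed observation time must have order at least $\delta^{-d/(2k)}$. Thus the sequential exponent stays below 2 in every dimension, while the fixed-time exponent is unbounded. Constants depend on $d$.

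**Key words.** Sequential analysis, stochastic volatility, optimal consumption and investment, Hamilton–Jacobi–Bellman equation, nonparametric drift.

**AMS subject classifications.** 62L12, 62M05, 91G10, 93E20.

## 1. Introduction

We study how long a stochastic volatility market must be watched before one can trade in it with a guaranteed small loss. For known coefficients, the consumption and investment problem originates with Merton [16]. Versions with a diffusion factor are solved by dynamic programming in [3, 19].

Berdjane and Pergamenshchikov [2] considered unknown coefficients. Their factor is a scalar Ornstein–Uhlenbeck process independent of the stock noise. They estimate its drift parameter on $[0,T_0]$ by a truncated sequential method and then trade as if the estimate were exact. The expected loss is at most a known level $\delta$, of order $T_0^{-\gamma/2}$. This guarantee requires the parametric model to be true.

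Here the guarantee must hold for every bounded drift of a $d$-dimensional periodic factor. The investor may use a parametric *working model* to stop early, but must remain $\delta$-optimal when it is wrong. Let $k=2$ for independent stock and factor noises, let $k=1$ otherwise, and put

$$
\mathbf t(\delta)=\begin{cases}\delta^{-1},&d<4k,\\ \delta^{-1}\sqrt{\ln(1/\delta)},&d=4k,\\ \delta^{-2(d-2)/(d+4k-4)},&d>4k.\end{cases}\tag{1.1}
$$

We prove three results. The last two assume nonconstant volatility and a nonzero risk premium.

1. One $\delta$-optimal procedure has mean observation time $O(\mathbf t(\delta))$ on the working model. It also adapts to unknown smoothness outside that model (Theorem 6.3).
2. Every $\delta$-optimal procedure needs mean time of order at least $\mathbf t(\delta)$ at *every* drift strictly inside the prescribed bound (Theorem 7.1).
3. For $d>2k$, the optimal fixed observation time has order $\delta^{-d/(2k)}$ (Theorems 6.3 and 7.2).

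For example, with twenty factors and $k=2$, a fixed time must have order $\delta^{-5}$. Sequential observation needs only $\delta^{-3/2}$ on the working model.

The loss of a plug-in strategy is controlled by a negative Sobolev norm of the error in the stationary current of the factor. We estimate that norm directly. At low frequencies a chi-square type statistic suffices, but used alone it leads to the time $\delta^{-d/(4k)}$ for $d>4k$. At high frequencies we correlate a backward residual with a later forward residual, through a quadratic function of the increment between them. This quadratic function makes the gradient and divergence-free parts of the error contribute with the same sign. Consequently neither reversibility nor smoothness of the drift is needed.

Several ingredients have precedents.

- Risk estimation by sample splitting is used for adaptive confidence sets in [20]. It is turned into sequential certificates for matrix recovery in [5], and our doubling scheme follows that idea.
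- That evaluating can be cheaper than learning appears for bandits in [13]. Certificates for stopping policies, based on repeated trajectories, are studied in [6].
- Dimension thresholds in weak metrics occur for independent data in [9] and for occupation measures in [10].
- Nonparametric drift estimation and testing are studied in [18, 4]. For data-driven control and policy evaluation see [7, 17], and for losses quadratic in the estimation error see [21].
- Our high-frequency statistic is related to variance-ratio tests [15] and to the pairing of forward and backward drifts in formulas for effective diffusivity [8].
- The lower bounds use the mixture method [11] and Assouad's method [22].

We know of no earlier determination of the guaranteed observation time (1.1).

The state space is compact. Thus the Ornstein–Uhlenbeck process on the line is not a special case, although its periodized version is. We determine orders in $\delta$ for fixed $d$, not sharp constants.

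Sections 2 and 3 present the market and its HJB equation, and Section 4 collects notation. Section 5 treats known parameters. The sequential procedure is constructed in Section 6, and its optimality is proved in Section 7. The Appendix contains the estimates for the factor process.

## 2. Market model

Let $\mathbb T=\mathbb R^d/(2\pi\mathbb Z)^d$, with normalized Lebesgue measure. Functions on $\mathbb T$ are identified with periodic functions. The bond, the stock and the factor satisfy

$$
dS_0=rS_0\,dt,\qquad dS=S\big(\mu\,dt+\sigma(Y)\,dW\big),\qquad dY=b(Y)\,dt+dU,
$$

with nonrandom initial values. Here $W$ and $U$ are standard Brownian motions in $\mathbb R$ and $\mathbb R^d$, with $d\langle W,U\rangle=\kappa\,dt$ and $|\kappa|<1$. Thus

$$k=2\ \text{ if }\kappa=0,\qquad k=1\ \text{ if }\kappa\ne0 .$$

The quantities $r\ge0$, $\kappa$ and the positive function $\sigma\in C^\infty(\mathbb T)$ are known. The unknown parameters are

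$$
\mu\in[\mu_1,\mu_2],\qquad b\in\Theta=\{b:\mathbb T\to\mathbb R^d\text{ Borel},\ \sup|b|\le M\},
$$

where $\mu_1,\mu_2$ and $M>0$ are known. Write $\theta=(\mu-r)/\sigma$. The filtration $(\mathcal F_t)$ is generated by $(S,Y)$ and an independent randomization.

The *working model* is $\mathcal M=V\cap\Theta$, where $V$ is a fixed finite-dimensional space of bounded periodic vector fields. For instance, $V$ may consist of the affine drifts on a period cube, extended periodically. For integers $s\ge0$ put

$$\Theta_s(R)=\{b\in\Theta:\|b\|_{W^{s,\infty}}\le R\}.$$

Fix a horizon $\widetilde T>0$ and $\gamma\in(0,1)$. A *procedure* consists of an a.s. finite stopping time $\tau$ and an $(\mathcal F_{\tau+t})$-progressive strategy $\vartheta_t=(\pi_t,c_t)$, $0\le t\le\widetilde T$. We require $c\ge0$ and $\int(\pi^2+c)\,dt<\infty$. In particular, the investor may keep learning while trading. The wealth satisfies

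$$
dX_t=X_t\big(r+\pi_t\theta(Y_{\tau+t})-c_t\big)dt+X_t\pi_t\,dW_{\tau+t},\qquad X_0=1 .
$$

An endowment $x$ would multiply all utilities by $x^\gamma$.

Let $J^*(y)$ be the optimal expected utility for known $(\mu,b)$, when the factor starts at $y$. The loss is

$$
\ell(\mu,b)=\mathbf E\,J^*(Y_\tau)-\mathbf E\Big(\int_0^{\widetilde T}(c_tX_t)^\gamma dt+X_{\widetilde T}^\gamma\Big).
$$

A procedure is **$\delta$-optimal** if $\ell(\mu,b)\le\delta$ for all $(\mu,b)\in[\mu_1,\mu_2]\times\Theta$.

Throughout, $\delta$ is small. The letters $C$ and $\mathbf c$ denote large and small positive constants depending on the known quantities, and $\lesssim$ means $\le C\,\cdot$. Constants in statements about $\Theta_s(R)$ may depend on $s$ and $R$. In Section 7 they may also depend on the parameter fixed there.

## 3. Hamilton–Jacobi–Bellman equation

Put $q=1/(1-\gamma)$ and $L_b=\frac12\Delta+b\cdot\nabla$. For a value function of the form $x^\gamma h(t,y)$, the HJB equation is

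$$
\partial_th+L_bh+f(y,h,\nabla h)=0,\qquad h(\widetilde T,\cdot)=1,\tag{3.1}
$$

where

$$f(y,h,p)=\gamma rh+\frac{\gamma q}{2h}\big(\theta(y)h+\kappa\cdot p\big)^2+(1-\gamma)h^{1-q}.$$

We use the following linear estimate [14, Theorem IV.9.1 and Lemma II.3.3].

**(P)** If $a_0,a_1,F$ are bounded, then the problem
$$\partial_tu+\tfrac12\Delta u+a_1\cdot\nabla u+a_0u+F=0,\qquad u(\widetilde T)=0,$$
has a unique solution in $W^{1,2}_p$ for every $1<p<\infty$, with norm at most $C_p\sup|F|$. In particular, $u$ and $\nabla u$ have Hölder norms at most $C\sup|F|$, of order $3/4$ in $y$ and $3/8$ in $t$.

**Proposition 3.1.** *Equation (3.1) has a unique solution such that $1\le h\le C$, $|\nabla h|\le C$, and $\|h\|_{W^{1,2}_p}\le C_p$ for all $p<\infty$. The bounds are uniform in $(\mu,b)$. If $\kappa=0$, then also*
$$|\partial_th|+(\widetilde T-t)^{1/2}|\nabla\partial_th|\le C.\tag{3.2}$$

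*Proof.* First let $b$ be smooth. In $f$, project $h$ onto $[1,C_1]$ and $p$ onto the ball of radius $C_2$. The nonlinearity is then bounded and Lipschitz, so Picard iteration and Schauder estimates give a classical solution.

Since $f\ge0$ and $f(y,h,0)\le Ch$ for $h\ge1$, the maximum principle gives $1\le h\le C_1$ for a suitable $C_1$. Hence
$$|\partial_th+\tfrac12\Delta h|\le C_0(1+|\nabla h|^2),$$
with $C_0$ independent of $C_2$.

To bound the gradient we double the variables, as in [12]. Let $g(z)=a\ln(1+\Lambda z)$, where $a=1/(3C_0)$ and $a\Lambda=e^{C_1/a}$. Suppose that $h(t,y)-h(t,y')-g(|y-y'|)$ has a positive maximum. At that point $t<\widetilde T$, $y\ne y'$ and $g<C_1$, so $g'\ge1$. Both gradients of $h$ have length $g'$.

Move $y,y'$ together in the directions orthogonal to $y-y'$, and oppositely along $y-y'$. This gives $\Delta h(t,y)-\Delta h(t,y')\le4g''$. Therefore
$$-2C_0(1+g'^2)\le 2g''=-6C_0g'^2,$$
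which contradicts $g'\ge1$. Thus $|\nabla h|\le a\Lambda=:C_2$, and the truncation is inactive.

Now (P) gives the Sobolev bounds. Mollification and compactness give existence for Borel $b$. The difference of two solutions satisfies a linear equation with bounded coefficients, which proves uniqueness.

If $\kappa=0$, the quotient $(h(t-\eta)-h(t))/\eta$ solves a homogeneous linear equation with bounded coefficients. Its terminal value is bounded, because $f$ is bounded. Duhamel's formula and the heat kernel gradient bound give (3.2). ∎

## 4. Useful definitions

Write $\varphi_j=\int\varphi e^{-ij\cdot y}dy$ and $\langle j\rangle=\max(1,|j|)$. Put
$$\|\varphi\|_l^2=\sum_{j\in\mathbb Z^d}\langle j\rangle^{2l}|\varphi_j|^2,\qquad \|\varphi\|=\|\varphi\|_0 .$$
Let $\Pi$ be the orthogonal projection onto gradients. Its symbol is $jj^\top/|j|^2$ for $j\neq0$ and zero for $j=0$. Set
$$P_t=e^{t\Delta/2},\qquad A_t=\int_0^tP_{t'}\,dt'.$$

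For $b\in\Theta$, let $\rho$ be the invariant density of $Y$ on $\mathbb T$ (Lemma A.1). Define the *current* and the *backward drift* by
$$m=\rho b,\qquad b^*=\nabla\ln\rho-b .$$
Hats denote the same objects for a second drift $\widehat b\in\Theta$. We always write
$$D=m-\widehat m,\qquad \zeta=\rho-\widehat\rho,\qquad\text{so that}\quad\nabla\zeta=2\Pi D .$$

For an observation length $T$, put $N=T$ if $d\le4k$ and $N=T^{1/(d-2)}$ if $d>4k$. Define
$$w_j=\langle j\rangle^{-2}(\langle j\rangle\wedge N)^{2-2k},\qquad |D|_T^2=\sum_jw_j|D_j|^2 .$$
Then
$$\|D\|_{-k}\le|D|_T\le\|D\|,\qquad N^{2-2k}\|D\|_{-1}^2\le|D|_T^2.\tag{4.1}$$

Finally, set
$$
\varepsilon(T)=\begin{cases}T^{-1},&d<4k,\\T^{-1}\sqrt{\ln T},&d=4k,\\T^{-\frac{d+4k-4}{2(d-2)}},&d>4k,\end{cases}
\qquad
\mathbf l_s(\delta)=\begin{cases}\delta^{-1},&d<2k,\\ \delta^{-1}\ln(1/\delta),&d=2k,\\ \delta^{-\frac{2s+d}{2s+2k}},&d>2k.\end{cases}
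$$
Note that $\varepsilon(\mathbf t(\delta))\asymp\delta$.

## 5. Known parameters

Define the feedback
$$\vartheta^*=(\pi^*,c^*)=\big(q(\theta+\kappa\cdot\nabla\ln h),\ h^{-q}\big).$$
Along a path it is evaluated at $(t,Y_{\tau+t})$. For a strategy $\vartheta$ put
$$G=\tfrac12\gamma(1-\gamma)h(\pi-\pi^*)^2+(c^*)^\gamma+\gamma(c^*)^{\gamma-1}(c-c^*)-c^\gamma\ \ge0 .$$

**Theorem 5.1.** *The feedback $\vartheta^*$ is optimal and $J^*=h(0,\cdot)$. Every procedure satisfies*
$$\ell(\mu,b)\ge\mathbf E\int_0^{\widetilde T}X_t^\gamma G_t\,dt,$$
*with equality for bounded strategies.*

*Proof.* By the Itô–Krylov formula and (3.1),
$$X_t^\gamma h(t,Y_{\tau+t})+\int_0^tX^\gamma(c^\gamma+G)\,dt'$$
is a nonnegative local martingale. It is a martingale for bounded strategies, and $G=0$ for $\vartheta^*$. ∎

For the lower bounds we use the distance
$$\mathsf d(\vartheta,\vartheta')=\Big(\int_0^{\widetilde T}|\vartheta_t-\vartheta'_t|^2\wedge1\,dt\Big)^{1/2}.$$

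**Lemma 5.2.** *For each $\eta>0$ there is $C_\eta$ such that, for small $\delta$, every $\delta$-optimal procedure satisfies*
$$\mathbf P\big(\mathsf d^2(\vartheta,\vartheta^*)>C_\eta\delta\big)\le\eta$$
*under all parameters.*

*Proof.* Since $\pi^*$ is bounded and $c^*\asymp1$, we have $|\vartheta-\vartheta^*|^2\wedge1\lesssim G$ and $\pi^2+c\lesssim1+G$.

Let $\varsigma$ be the first time that $X\le e^{-\Lambda}$, truncated at $\widetilde T$. For small $\delta$, Theorem 5.1 gives
$$\mathbf E\int_0^\varsigma G\,dt\le e^{\gamma\Lambda}\delta\le1.$$
The equation for $\ln X$ then gives $\mathbf E|\ln X_\varsigma|\le C$, so $\mathbf P(\varsigma<\widetilde T)\le C/\Lambda$. Choose $\Lambda=2C/\eta$ and apply Markov's inequality to $\int_0^\varsigma G\,dt$. ∎

## 6. Unknown parameters

### 6.1. Loss of a plug-in strategy

**Proposition 6.1.** *Suppose that $\tau-1$ is a stopping time and that $(\widehat\mu,\widehat b)\in[\mu_1,\mu_2]\times\Theta$ is $\mathcal F_{\tau-1}$-measurable. If the investor uses the feedback optimal for $(\widehat\mu,\widehat b)$, then*
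$$\ell(\mu,b)\lesssim\mathbf E\big[(\mu-\widehat\mu)^2+\|D\|_{-k}^2\big].$$

*Proof.* Condition on $\mathcal F_{\tau-1}$. By Lemma A.1(a), $Y_\tau$ then has a bounded density on $\mathbb T$.

The process $X^\gamma$ is at most a constant times the stochastic exponential of $\gamma\int\pi\,dW$. The corresponding change of measure adds a bounded feedback drift to $Y$. Under the new measure, the density of $Y$ therefore stays bounded throughout the trading period.

Put $u=h-\widehat h$. Theorem 5.1 now bounds the conditional loss by a constant times
$$(\mu-\widehat\mu)^2+\int_0^{\widetilde T}\|u\|_{2-k}^2\,dt .$$
Subtracting the two HJB equations gives
$$\partial_tu+L_bu+a_1\cdot\nabla u+a_0u+(b-\widehat b)\cdot\nabla\widehat h+e=0,\qquad u(\widetilde T)=0.\tag{6.1}$$
Here $a_0,a_1$ are bounded, $|e|\lesssim|\mu-\widehat\mu|$, and $a_1=0$ if $k=2$.

If $k=1$, the energy inequality and Lemma A.1(d) give
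$$\int\|u\|_1^2dt\lesssim(\mu-\widehat\mu)^2+\|D\|_{-1}^2\int\|\widehat h\|_{W^{2,2d}}^2dt .$$
The last integral is bounded by Proposition 3.1.

Let $k=2$. The adjoint of $L_b$ in $L^2(\rho)$ is $\frac12\Delta+b^*\cdot\nabla$. Solve
$$\partial_t\varphi=\tfrac12\Delta\varphi+b^*\cdot\nabla\varphi+a_0\varphi+u,\qquad\varphi(0)=0 .$$
As $b^*$ is bounded in $L^{2d}$, we have $\|b^*\cdot\nabla\varphi\|\le\eta\|\varphi\|_2+C_\eta\|\varphi\|_1$ for every $\eta>0$. Testing with $\varphi-\Delta\varphi$ yields
$$\sup_t\|\varphi\|_1^2+\int\|\varphi\|_2^2dt\lesssim\int\|u\|^2dt.\tag{6.2}$$
By (6.1) and duality,
$$\iint\rho u^2=\iint\rho\varphi\big[(b-\widehat b)\cdot\nabla\widehat h+e\big].\tag{6.3}$$

Use $\rho(b-\widehat b)=D-\zeta\widehat b$, the identity $\Pi D=\frac12\nabla\zeta$, and the equation for $\widehat h$. They give
$$\rho(b-\widehat b)\cdot\nabla\widehat h=\tfrac12\operatorname{div}(\zeta\nabla\widehat h)+\big((I-\Pi)D\big)\cdot\nabla\widehat h+\zeta(\partial_t\widehat h+\widehat f).$$
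Here $\widehat f$, the nonlinear term evaluated at $\widehat h$, is uniformly Lipschitz in $y$.

We have $\|\zeta\|_{-1}\lesssim\|D\|_{-2}$. Since the curl of $\varphi\nabla\widehat h$ is $\nabla\varphi\wedge\nabla\widehat h$, we also have
$$\|(I-\Pi)(\varphi\nabla\widehat h)\|_2\lesssim\|\varphi\|+\|\nabla\varphi\wedge\nabla\widehat h\|_1 .$$
Lemma A.1(d) and (3.2) therefore give
$$\Big|\int\rho\varphi(b-\widehat b)\cdot\nabla\widehat h\,dy\Big|\lesssim\|D\|_{-2}\Big(\|\varphi\|_2\|\widehat h\|_{W^{2,2d}}+\frac{\|\varphi\|_1}{\sqrt{\widetilde T-t}}\Big).$$
Integrate in time and use (6.2) and (6.3). This gives $\int\|u\|^2dt\lesssim\|D\|_{-2}^2+(\mu-\widehat\mu)^2$. ∎

### 6.2. A statistic that controls the loss

Fix a candidate $\widehat b\in\Theta$. For a path segment of length $T$, with time counted from its beginning, put
$$\widetilde m_j=\frac1T\int_0^Te^{-ij\cdot Y_t}\,dY_t .$$
Under stationarity this is an unbiased estimate of $m_j$.

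For a lag $0<\lambda\le1$, define the backward and forward residuals
$$\xi^-=-(Y_\lambda-Y_0)-\int_0^\lambda\widehat b^*(Y_t)\,dt,\qquad \xi^+=Y_{3\lambda}-Y_{2\lambda}-\int_{2\lambda}^{3\lambda}\widehat b(Y_t)\,dt .$$
Set
$$Z_\lambda=\frac1\lambda(\xi^-)^\top\mathbf K\Big(\frac{Y_{2\lambda}-Y_\lambda}{\sqrt\lambda}\Big)\xi^+,\qquad \mathbf K(z)=(|z|^2-d+2)I-2zz^\top.\tag{6.4}$$
Let $\overline Z_\lambda$ be the average of its shifts over the $\lfloor T/(3\lambda)\rfloor$ consecutive windows of the segment.

Given two segments, with estimates $\widetilde m'$ and $\widetilde m''$, put $\lambda_i=4^{-i}N^{-2}$ and
$$
\mathcal S_T(\widehat b)=\operatorname{Re}\sum_{|j|\le N}w_j(\widetilde m'_j-\widehat m_j)\cdot\overline{(\widetilde m''_j-\widehat m_j)}
+\mathbf 1_{\{d>4k\}}N^{2-2k}\sum_{0\le i\le\log_2T}\overline Z_{\lambda_i}.
$$
The second sum is computed from the first segment.

**Proposition 6.2.** *Let the segments be independent and stationary, and put $\nu=|D|_T^2$. For all sufficiently large $T$, uniformly in $b,\widehat b\in\Theta$,*
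$$\mathbf c\nu-C\varepsilon(T)\le\mathbf E\mathcal S_T\le C\nu,\qquad\operatorname{Var}\mathcal S_T\lesssim\varepsilon(T)\big(\varepsilon(T)+\nu\big).$$

*Proof.* The first sum has mean $\sum_{|j|\le N}w_j|D_j|^2$. By Lemma A.1(c), the covariance operator of $(\widetilde m_j)$ has norm $O(1/T)$. The variance of this sum is therefore at most a constant times
$$T^{-2}\sum_{|j|\le N}w_j^2+T^{-1}\sum_jw_j^2|D_j|^2\lesssim\varepsilon(T)^2+\nu/T .$$
Since $\|D\|\le C$, the frequencies $|j|>T$ contribute $O(T^{-2})$ to $\nu$. This proves the result for $d\le4k$.

Let $d>4k$. By Lemma A.2, $\mathbf EZ_\lambda$ is the sum of an error $O(\lambda^{1/4}\|D\|_{-1}^2)$ and a nonnegative term comparable to
$$\|\nabla P_{\lambda/2}A_\lambda D\|^2=\sum_{j\ne0}\frac{|D_j|^2}{|j|^2}H(\lambda|j|^2),\qquad H(z)=4e^{-z/2}(1-e^{-z/2})^2 .$$
The sum $\sum_iH(\lambda_i|j|^2)$ is bounded above for all $j$. It is bounded below by a positive constant for $N<|j|\le T$, because one of its arguments then lies in $[1,4)$.

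By (4.1), the errors contribute $O(N^{-1/2}\nu)$ to $\mathbf E\mathcal S_T$. They are absorbed for large $T$, which proves the bounds on the mean.

Finally, Lemma A.2 and the triangle inequality in $L^2$ bound the variance of the second term of $\mathcal S_T$ by a constant times
$$\frac{N^{4-4k}}T\big(N^{-2}+\|D\|_{-1}^2\ln^2T\big)\lesssim\varepsilon(T)^2+\varepsilon(T)\nu .$$
Here we used $N^{2-4k}/T=\varepsilon(T)^2$ and $\ln^2T/T\lesssim\varepsilon(T)$. ∎

### 6.3. Sequential procedure

Put $\delta_1=\mathbf c_1\delta$, $T_0=C_1\mathbf t(\delta)$ and $T_l=2^lT_0$. The constants $\mathbf c_1$, $\mathbf c_2$ (used below) and $C_1$ are chosen in this order in the proof. Let $\widehat\mu$ be the projection of $T_0^{-1}\int_0^{T_0}dS/S$ onto $[\mu_1,\mu_2]$.

From a segment of length $T\ge T_0$ we form two candidates.

1. Let $n\le N$ be the largest integer with $T^{-1}\sum_{|j|\le n}w_j\le\mathbf c_2\delta_1$. Put $\widetilde m^{(n)}=\sum_{|j|\le n}\widetilde m_je^{ij\cdot y}$. Fix an $L^2$-dense sequence in $\Theta$. The candidate $\widehat b^{(1)}$ is its first element whose current minimizes the $|\cdot|_T$-distance to $\widetilde m^{(n)}$ to within $1/T$.
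2. The candidate $\widehat b^{(2)}$ is the $L^2$-projection onto $\mathcal M$ of the least squares drift estimate in $V$. It is zero if the empirical Gram matrix is singular.

At stage $l=0,1,\dots$, observe three new segments of length $T_l$, each preceded by a pause of length one. Compute the candidates from the first segment and their statistics $\mathcal S_{T_l}$ from the other two.

If a candidate has $\mathcal S_{T_l}\le\delta_1$, accept the first such candidate $\widehat b$. Wait one more unit of time, and then trade with the feedback optimal for $(\widehat\mu,\widehat b)$. Otherwise pass to stage $l+1$.

**Theorem 6.3.** *The constants can be chosen so that this procedure is $\delta$-optimal and, uniformly in $\mu$,*
$$\sup_{b\in\mathcal M}\mathbf E\tau\lesssim\mathbf t(\delta),\qquad\sup_{b\in\Theta_s(R)}\mathbf E\tau\lesssim\max\big(\mathbf t(\delta),\mathbf l_s(\delta)\big)\quad\text{for all }s,R.$$
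*There is also a $\delta$-optimal procedure with deterministic $\tau\lesssim\mathbf l_0(\delta)$.*

*Proof.* By Lemma A.1(a),(b), after a unit pause the conditional law of the path is at most $C$ times the stationary law. Hence conditional expectations of nonnegative functions of the segments are at most $C$ times their values for independent stationary segments. We take $C_1$ large enough that $\varepsilon(T_0)\le\mathbf c_2\delta_1$, with $\mathbf c_2\le1$.

*The guarantee.* Consider a candidate at stage $l$ with $\nu=|D|_{T_l}^2\ge C_2\delta_1$, where $C_2$ is a large constant. Proposition 6.2 and Chebyshev's inequality bound its conditional probability of acceptance by $C\varepsilon(T_l)/\nu$. Summing over candidates and stages, the accepted candidate satisfies
$$\mathbf E\|D\|_{-k}^2\le C_2\delta_1+C\sum_l\varepsilon(T_l)\lesssim\delta_1 .$$
Also $\mathbf E(\widehat\mu-\mu)^2\lesssim1/T_0\lesssim\delta_1$. Proposition 6.1 gives $\ell\le\delta$ for a small $\mathbf c_1$. Finiteness of $\tau$ is proved below.

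*Accuracy of the candidates.* If $b\in\Theta_s(R)$, induction in $\nabla\rho=2\Pi(\rho b)$ gives $\|m\|_s\lesssim1$. By the triangle inequality and Lemma A.1(c),(d), the first candidate satisfies
$$\mathbf E|D|_T^2\le C\big(\mathbf c_2\delta_1+T^{-2}\big)+C_{s,R}\langle n\rangle^{-2s-2k}.\tag{6.5}$$
Choose an integer $n_s\asymp\delta^{-1/(2s+2k)}$ that makes the last term at most $\mathbf c_2\delta_1$. If $T$ exceeds a large multiple of $\mathbf l_s(\delta)$, then $n_s\le N$ and
$$T^{-1}\sum_{|j|\le n_s}\langle j\rangle^{-2k}\le\mathbf c_2\delta_1 .$$
Hence $n\ge n_s$, and (6.5) is at most $C\mathbf c_2\delta_1$, with $C$ independent of $s$ and $R$.

If $b\in\mathcal M$, take an $L^2$-orthonormal basis of $V$. By Lemma A.1(c), the empirical Gram matrix is at least $\mathbf cI$ outside an event of probability $O(1/T)$. The normalized martingale in the normal equations has second moment $O(1/T)$. Projection does not increase the error, and $\mathcal M$ is bounded. Thus Lemma A.1(d) gives, for the second candidate,
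$$\mathbf E|D|_T^2\lesssim\mathbf E\|\widehat b^{(2)}-b\|^2\lesssim1/T\lesssim\mathbf c_2\delta_1 .$$

*The duration.* For a fixed candidate, Proposition 6.2 gives $\mathbf E|\mathcal S_T|\lesssim\nu+\varepsilon(T)$. Choose $\mathbf c_2$ small. By Markov's inequality, every stage at which one of the preceding accuracy bounds holds is then rejected with conditional probability at most $1/4$. Stage lengths double, so $\mathbf E\tau$ is bounded by a constant times the length of the first such stage.

This proves both bounds. The case $s=0$, $R=M$ shows that $\tau<\infty$ on all of $\Theta$.

For the deterministic procedure, use the first candidate and the estimate of $\mu$ with $T=C\mathbf l_0(\delta)$, and omit the test. Then apply (6.5) and Proposition 6.1. ∎

**Remark 6.4.** The proof of the guarantee does not use the form of the candidates. Any fixed number of other $\Theta$-valued estimators can be added to the list.

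## 7. Lower bounds

In this section $\sigma$ is nonconstant, and $\mu\in[\mu_1,\mu_2]$ is fixed with $\mu\ne r$.

**Theorem 7.1.** *Let $b_0$ be any Borel drift with $\sup|b_0|<M$. For small $\delta$, every $\delta$-optimal procedure satisfies*
$$\mathbf E_{\mu,b_0}\tau\ge\mathbf c\,\mathbf t(\delta).$$

**Theorem 7.2.** *Let $d>2k$, $s\ge0$ be an integer, and $R>0$. For small $\delta$, every $\delta$-optimal procedure satisfies*
$$\sup_{b\in\Theta_s(R)}\mathbf E_{\mu,b}\tau\ge\mathbf c\,\mathbf l_s(\delta).$$
*In particular, a deterministic $\tau$ is at least $\mathbf c\,\delta^{-d/(2k)}$.*

### 7.1. Perturbations of the drift

The subscript $0$ refers to $b_0$. The field $\Psi=\nabla h_0/\rho_0$ is not identically zero, since otherwise (3.1) would force $\theta^2$ to be constant. Let $e\ne0$ be one of its values.

Choose $\phi\in C_c^\infty((0,1)^d;\mathbb R^d)$ such that $\chi=\phi\cdot e\not\equiv0$, with $\operatorname{div}\phi=0$ if $d\ge2$. For $d\ge2$ one may take $\phi=e\,\partial_{e'}\psi-e'\partial_e\psi$, where $0\ne e'\perp e$ and $\psi$ is a bump function. Choose a closed interval $\mathcal I\subset(0,\widetilde T)$ and a cube $O$ such that $|\Psi-e|\le\eta_0$ on $\mathcal I\times O$. The small constant $\eta_0$ is fixed in the next proof.

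From now on $N$ is a free large parameter. Place $\asymp N^d$ disjoint cells $O_i=y_i+(0,1/N)^d$ in $O$. For $\omega_i\in\{-1,0,1\}$ put
$$v_i=\alpha\rho_0^{-1}(\Delta\phi)(N(y-y_i)),\qquad v_\omega=\sum_i\omega_iv_i,\qquad b_\omega=b_0+v_\omega .$$
For small $\alpha$ these drifts belong to $\Theta$. For $d\ge2$ we have $\operatorname{div}(\rho_0v_i)=0$, so adding any combination of the $v_i$ preserves the invariant density $\rho_0$.

**Lemma 7.3.** *Let $N\ge N_0$ and let $\alpha$ be small. If $\omega_i\ne\omega_i'$ and $t\in\mathcal I$, then*
$$|\vartheta^*_\omega(t,y)-\vartheta^*_{\omega'}(t,y)|\ge\mathbf c\,\alpha N^{-k}$$
*on a subset of $O_i$ of measure at least $\mathbf cN^{-d}$.*

*Proof.* Put $\Phi=\alpha N^{-2}\sum_i\omega_i\phi(N(y-y_i))$. The difference $u=h_\omega-h_0$ solves an equation of type (P), with source $v_\omega\cdot\nabla h_0=\Delta\Phi\cdot\Psi$.

The field $\Psi$ is parabolically Hölder of order $3/4$ and vanishes at $\widetilde T$. Extend it by zero to later times. Let $\Psi_N$ be its mollification at scale $1/N$ in space and over $[t,t+N^{-2}]$ in time. Then
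$$|\Psi-\Psi_N|+N^{-1}|\nabla\Psi_N|+N^{-2}\big(|\nabla^2\Psi_N|+|\partial_t\Psi_N|\big)\lesssim N^{-3/4}.$$

For $z=-2\Phi\cdot\Psi_N$ we obtain $z(\widetilde T)=0$, $|z|+|\nabla z|\lesssim\alpha/N$, and
$$|\partial_tz+\tfrac12\Delta z+\Delta\Phi\cdot\Psi|\lesssim\alpha N^{-3/4}.$$
By (P), $u-z$ has spatial $C^{1,3/4}$ norm $O(\alpha N^{-3/4})$. On one cell it is thus affine up to $O(\alpha N^{-5/2})$, and its gradient is constant up to $O(\alpha N^{-3/2})$.

Let $g=h_\omega-h_{\omega'}$. In the variable $x=N(y-y_i)$, it follows that
$$
\begin{aligned}
g&=-2(\omega_i-\omega'_i)\alpha N^{-2}\big[\chi(x)+\text{affine}+O(\eta_0+N^{-1/2})\big],\\
\nabla g&=-2(\omega_i-\omega'_i)\alpha N^{-1}\big[\nabla\chi(x)+\text{constant}+O(\eta_0+N^{-1/2})\big].
\end{aligned}
$$

The affine functions form a finite-dimensional space, which is closed for convergence in measure. Neither $\chi$ nor, when $\kappa\ne0$, $\kappa\cdot\nabla\chi$ belongs to it. Each therefore differs from every affine function by at least $\mathbf c$ on a set of measure at least $\mathbf c$. Take $\eta_0$ and $N_0^{-1}$ small compared with this constant.

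For $k=2$ the lemma follows from $|c^*_\omega-c^*_{\omega'}|\asymp|g|$. For $k=1$ use
$$q^{-1}h_\omega(\pi_\omega^*-\pi^*_{\omega'})=\kappa\cdot\nabla g-g\,\kappa\cdot\nabla\ln h_{\omega'} .$$
The last term oscillates by $O(\alpha N^{-3/2})$ on the cell, so it can be absorbed in the constant and the error. ∎

Let $\Sigma=I-\kappa\kappa^\top$. Since $\mu$ is fixed, $W$ is observable, and so is
$$B=Y-Y_0-\int b_0(Y)\,dt-\kappa W .$$
Under $\mathbf P_0$, it is a Brownian motion with covariance $\Sigma$, independent of $W$. The likelihood ratio $\mathcal L_\omega$ of $\mathbf P_\omega$ to $\mathbf P_0$ is the stochastic exponential of $\int v_\omega(Y)^\top\Sigma^{-1}dB$.

### 7.2. Proof of Theorem 7.1

Let $A$ be a large constant. We construct drifts $b_\omega$, indexed by independent uniform signs, with two properties.

**(i)** The set of $(t,y)\in\mathcal I\times\mathbb T$ on which $|\vartheta^*_\omega-\vartheta^*_0|\ge\mathbf c\sqrt{A\delta}$ has mean measure at least $\mathbf c$. These constants do not depend on $A$.

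**(ii)** Given $A$ and $\eta>0$, there is $a>0$ with the following property. For $T=a\mathbf t(\delta)$ and small $\delta$, the total variation distance on $\mathcal F_{T+\widetilde T}$ between $\mathbf P_0$ and the mixture of the $\mathbf P_\omega$ is at most $\eta$.

*These properties imply the theorem.* Let $\overline{\mathbf P}$ be the joint law of $\omega$ and the observations. For $t\in\mathcal I$, the conditional density of $Y_{\tau+t}$ given $\omega$ and $\mathcal F_\tau$ is bounded below. By (i), the time spent in the set described there has mean at least $\mathbf c$. It is at most $\widetilde T$. Hence, for some $p>0$ independent of $A$,
$$\overline{\mathbf P}\big(\mathsf d^2(\vartheta_\omega^*,\vartheta_0^*)\ge pA\delta\big)\ge p .$$

Take $\eta=p/6$ and $A>4C_\eta/p$. The event
$$\mathcal A=\{\tau\le T,\ \mathsf d^2(\vartheta,\vartheta_0^*)\le C_\eta\delta\}$$
belongs to $\mathcal F_{T+\widetilde T}$. Lemma 5.2 and the triangle inequality give $\overline{\mathbf P}(\mathcal A)\le1-p+\eta$. By (ii) and Lemma 5.2 again,
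$$\mathbf P_0(\tau\le T)\le1-p+3\eta=1-p/2 .$$
Thus $\mathbf E_0\tau\ge pT/2$.

*Reduction of (ii).* For independent $\omega,\omega'$, put
$$F=v_\omega^\top\Sigma^{-1}v_{\omega'},\qquad\Xi=\int_0^{T+\widetilde T}F(Y_t)\,dt .$$
By Girsanov's theorem,
$$\mathbf E_0\mathcal L_\omega\mathcal L_{\omega'}=\mathbf E_{b_0+v_\omega+v_{\omega'}}e^\Xi .$$
Write $\overline{\mathbf E}$ for the expectation on the right, averaged over the signs. The chi-square divergence of the mixture is $\overline{\mathbf E}e^\Xi-1$.

By Jensen's inequality, it suffices to prove, for each fixed $\Lambda\ge1$ and sufficiently small $a$, that
$$\overline{\mathbf E}e^{\Lambda\Xi}\le C,\qquad C\text{ independent of }\Lambda.\tag{7.1}$$

Suppose that $d\ge2$ and that $\Lambda\sup|F|$ is small. Put $T'=T+\widetilde T-1$. We claim that
$$\mathbf E_{b_0+v_\omega+v_{\omega'}}e^{\Lambda\Xi}\le C\exp\Big(\Lambda T'\!\int\rho_0F+C\Lambda^2T'\|\rho_0F\|_{-1}^2\Big).\tag{7.2}$$

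Use the first unit of time to pass to the stationary law, which has density $\rho_0$. Differentiating the $L^2(\rho_0)$ norm of the Feynman–Kac semigroup, as in [23], bounds the stationary expectation by
$$\exp\Big(T'\sup_{\int\rho_0\varphi^2=1}\int\rho_0\big(\Lambda F\varphi^2-\tfrac12|\nabla\varphi|^2\big)\Big).$$
Split $\varphi$ into its $\rho_0$-mean and its centered part. Poincaré's inequality gives
$$\int\rho_0F\varphi^2\le\int\rho_0F+C\|\rho_0F\|_{-1}\|\nabla\varphi\|+C\sup|F|\,\|\nabla\varphi\|^2 .$$
Maximizing over $\|\nabla\varphi\|$ proves (7.2).

We also use two standard inequalities for independent uniform signs $s_i$, real numbers $a_i$ and Hilbert space vectors $g_i$:
$$\mathbf Ee^{\sum s_ia_i}\le e^{\frac12\sum a_i^2},\qquad\mathbf Ee^{\|\sum s_ig_i\|^2}\le e^{2\sum\|g_i\|^2}\quad\text{if }\sum\|g_i\|^2\le\tfrac14.\tag{7.3}$$
The second follows from the first by Gaussian linearization.

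*Case $d<4k$.* Take $N=N_0$ and $\alpha=\sqrt{A\delta}\,N_0^k$. Lemma 7.3 gives (i). Since $|\Xi|\lesssim A(a+\delta)$, (7.1) holds.

*Case $d>4k$.* Take
$$N=\delta^{-2/(d+4k-4)},\qquad\alpha=\sqrt{A\delta}\,N^k .$$
Then $T=aN^{d-2}$ and $\alpha^4=A^2N^{4-d}\to0$. Lemma 7.3 again gives (i).

Here $F=\sum_is_iF_i$, where $s_i=\omega_i\omega_i'$ and $F_i=v_i^\top\Sigma^{-1}v_i$. By the Sobolev inequality,
$$\|\rho_0F_i\|_{-1}\lesssim\|F_i\|_{L^{2d/(d+2)}}\lesssim\alpha^2N^{-(d+2)/2}.$$
Consequently,
$$T'^2\sum_i\Big(\int\rho_0F_i\Big)^2\lesssim T^2\alpha^4N^{-d}=a^2A^2,$$
$$T'\sum_i\|\rho_0F_i\|_{-1}^2\lesssim T\alpha^4N^{-2}=aA^2 .$$
Now (7.1) follows from (7.2), the Cauchy–Schwarz inequality and (7.3).

*Case $d=4k$.* Superpose the families with
$$N_l=2^lN_0,\qquad\alpha_l=\sqrt{A\delta/J}\,N_l^k,\qquad1\le l\le J=\Big\lfloor\frac{\log_2(1/\delta)}{16k}\Big\rfloor .$$
The index $i$ now runs over the cells of all scales, and $\sup|v_\omega|\lesssim\sqrt A\,\delta^{7/16}$.

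Apply (P) first to the difference of two HJB solutions and then to its linearization error. This gives, uniformly in $(t,y)$,
$$\vartheta^*_{b_0+v}=\vartheta^*_0+\dot\vartheta[v]+O(\sup|v|^2),$$
with $\dot\vartheta$ linear. For our perturbations the remainder is $o(\sqrt{\delta/J})$.

Lemma 7.3, applied to a single bump, gives $|\dot\vartheta[v_i]|\gtrsim\sqrt{A\delta/J}$ on a fixed fraction of its cell, for each $t\in\mathcal I$. Thus each scale supplies a set of measure at least $\mathbf c$. By averaging over the scales, the points belonging to at least $\mathbf cJ$ of these sets have measure at least $\mathbf c$. At these points
$$\sum_i|\dot\vartheta[v_i]|^2\gtrsim A\delta .$$
The Paley–Zygmund inequality for $\sum_i\omega_i\dot\vartheta[v_i]$ proves (i).

In (7.2), the second term of the exponent is $O(\Lambda^2A^2T\delta^{7/4})=o(1)$. The first is $\Lambda T'\omega^\top\mathbf B\omega'$, where
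$$\mathbf B_{ii'}=\int\rho_0v_i^\top\Sigma^{-1}v_{i'} .$$

The functions $\rho_0v_i$ are dilates of the smooth mean-zero function $\Delta\phi$. Their normalized scalar products at scales $l,l'$ vanish unless the cells meet, and are otherwise $O(2^{-|l-l'|(d/2+1)})$. Schur's test with weights $2^{-ld/2}$ shows that they satisfy Bessel's inequality. Hence
$$\sum_{i'}\frac{\mathbf B_{ii'}^2}{\|v_i\|^2\|v_{i'}\|^2}\lesssim1 .$$
By symmetry and $2xy\le x^2+y^2$,
$$\sum_{i,i'}\mathbf B_{ii'}^2\lesssim\sum_i\|v_i\|^4\lesssim\sum_l\alpha_l^4N_l^{-d}=A^2\delta^2/J .$$
Apply the first inequality in (7.3) to $\omega$ and the second to $\omega'$. Since $T\asymp a\sqrt J/\delta$, this proves (7.1). ∎

### 7.3. Proof of Theorem 7.2

Take $b_0=0$ and $\alpha=\alpha_0N^{-s}$, with a small constant $\alpha_0$. Then all $b_\omega$ belong to $\Theta_s(R)$. Define $N$ by $\alpha N^{-k}=\sqrt{A\delta}$, and put
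$$T=aN^d/\alpha^2\asymp\mathbf l_s(\delta).$$
Give the signs the uniform law, and suppose that $\overline{\mathbf P}(\tau\le T)\ge1/2$.

Put $\Gamma_i=\int v_i(Y)^\top\Sigma^{-1}dB$. The supports of the $v_i$ are disjoint. Thus, at a bounded stopping time, the conditional log-odds of $\omega_i$, given the observations and the other signs, equal $2\Gamma_i$.

Under $\mathbf P_\omega$, the process $\Gamma_i-\omega_i\langle\Gamma_i\rangle$ is a martingale. Moreover, $\sum_id\langle\Gamma_i\rangle\le C\alpha^2dt$. With $\tau'=\tau\wedge T$, it follows that
$$N^{-d}\sum_i\overline{\mathbf E}|\Gamma_i(\tau')|\lesssim a+\sqrt a,$$
$$\overline{\mathbf P}\Big(\max_i|\Gamma_i(\tau'+t)-\Gamma_i(\tau')|>\tfrac12\Big)\lesssim\alpha^2\qquad(t\le\widetilde T).$$

Fix $t\in\mathcal I$. Consider the event that $\tau\le T$ and that $Y_{\tau+t}$ belongs to a cell $O_i$, at a point where flipping $\omega_i$ changes $\vartheta^*_\omega$ by at least $\mathbf c\sqrt{A\delta}$. This last condition does not depend on $\omega_i$. By Lemma 7.3 and the lower density bound, the event has probability at least $\mathbf c$.

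By the upper density bound and the preceding two estimates, its intersection with $\{|\Gamma_i(\tau+t)|>1\}$ has probability $O(\sqrt a+\alpha^2)$. Choose $a$ and $\alpha_0$ so small that half of the probability remains.

On the remaining event, each value of $\omega_i$ has conditional probability at least $1/(1+\exp 2)$. For one of the two values, $|\vartheta_t-\vartheta^*_\omega|\ge\mathbf c\sqrt{A\delta}/2$. Integrating over $\mathcal I$, we obtain
$$\overline{\mathbf P}\big(\mathsf d^2(\vartheta,\vartheta_\omega^*)\ge pA\delta\big)\ge p,$$
with $p>0$ independent of $A$.

For $\eta<p$ and $A>C_\eta/p$, this contradicts Lemma 5.2. Hence $\overline{\mathbf P}(\tau>T)>1/2$, and $\mathbf E_\omega\tau\ge T/2$ for some $\omega$. ∎

**Remark 7.4.** The procedure of Section 6 thus has the optimal order at every point of $\mathcal M$ with $\sup|b|<M$, in every dimension. For $d\ne2k$ it also has the optimal worst-case order $\max(\mathbf t,\mathbf l_s)$ on each $\Theta_s(R)$. For $d=2k$ we have not shown that the logarithm in $\mathbf l_s$ is necessary.

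## Appendix A. Auxiliary results

### A.1. Properties of the factor

**Lemma A.1.** *The following hold uniformly for $b,\widehat b\in\Theta$.*

*(a) On bounded time intervals, the transition density $p_t$ on $\mathbb T$ is at most $C$ times the heat kernel at time $Ct$. For $t$ in a compact subset of $(0,\infty)$, we have $\mathbf c\le p_t\le C$. The same holds for any bounded time-dependent Borel drift, with constants depending on its bound.*

*(b) There is a unique invariant density. It satisfies $\rho\asymp1$, $\nabla\rho=2\Pi m$, and $\|\rho\|_{W^{1,p}}\le C_p$ for all $p<\infty$.*

*(c) We have $-\int\rho\varphi L_b\varphi=\frac12\int\rho|\nabla\varphi|^2$. The semigroup contracts centered functions in $L^2(\rho)$ by the factor $e^{-\mathbf ct}$. Under stationarity, $T^{-1}\int_0^T\psi(Y)\,dt$ and $T^{-1}\int_0^T\psi(Y)\cdot dY$ have variance $O(\|\psi\|^2/T)$.*

*(d) We have $\|\psi\varphi\|_{\pm1}\lesssim\|\psi\|_{W^{1,2d}}\|\varphi\|_{\pm1}$, and*
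$$\|\zeta\|_{l+1}\lesssim\|D\|_l,\qquad\|b-\widehat b\|_{-1}\lesssim\|D\|_{-1},\qquad\|D\|\lesssim\|b-\widehat b\|.$$

*Proof.* Part (a) is Aronson's two-sided Gaussian estimate [1], summed over periods. It gives Doeblin's condition and $\rho\asymp1$. Invariance means $\Delta\rho=2\operatorname{div}m$, and $\Pi$ is bounded on $L^p$ for $1<p<\infty$. This proves (b).

The identity in (c) is $\int\rho L_b(\varphi^2)=0$. Poincaré's inequality gives the contraction. Together with the Itô isometry, it gives the variance bounds.

The multiplier bound in (d) follows from Sobolev embedding and duality. The next two bounds follow from $\nabla\zeta=2\Pi D$, $\int\zeta=0$ and $\rho(b-\widehat b)=D-\zeta\widehat b$.

For the last bound, use (c) to solve $-L_{\widehat b}\psi=\zeta-\int\widehat\rho\zeta$ with $\|\nabla\psi\|\lesssim\|\zeta\|$. Then
$$\|\zeta\|^2=-\int\rho L_{\widehat b}\psi=\int\rho(b-\widehat b)\cdot\nabla\psi\lesssim\|b-\widehat b\|\,\|\zeta\| .$$
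Now use $D=\rho(b-\widehat b)+\zeta\widehat b$. ∎

### A.2. Properties of the statistic $Z_\lambda$

**Lemma A.2.** *For stationary $Y$, $0<\lambda\le1$ and $T\ge3$, uniformly in $b,\widehat b\in\Theta$,*
$$\mathbf EZ_\lambda=\int\rho^{-1}|\nabla P_{\lambda/2}A_\lambda D|^2\,dy+O\big(\lambda^{1/4}\|D\|_{-1}^2\big),$$
$$\operatorname{Var}\overline Z_\lambda\lesssim\frac{\lambda+\|D\|_{-1}^2}{T}.$$

*Proof.* Write $\beta=\|D\|_{-1}$. The Fourier symbols give, for $t\le1$,
$$\|A_t\varphi\|\lesssim\sqrt t\,\|\varphi\|_{-1},\qquad\|\nabla A_t\varphi\|\lesssim\|\varphi\|_{-1}.$$
The function $\rho^{-1}$ is bounded in $W^{1,2d}\subset C^{1/2}$. The heat kernel bounds therefore give
$$\|[\partial_lP_t,\rho^{-1}]\|_{L^2\to L^2}\lesssim t^{-1/4},\qquad\|P_t(\psi\varphi)\|\lesssim t^{-1/4}\|\psi\|_{L^{2d}}\|\varphi\|.\tag{A.1}$$

*The forward residual.* Let
$$g^+_t(y)=\mathbf E_y\int_0^t(b-\widehat b)(Y_{t'})\,dt' .$$
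Then $\mathbf E(\xi^+\mid\mathcal F_{2\lambda})=g_\lambda^+(Y_{2\lambda})$. Duhamel's formula reads
$$g_t^+=A_t(b-\widehat b)+\int_0^tP_{t-t'}(b\cdot\nabla g_{t'}^+)\,dt' .$$
Gronwall's inequality with kernel $(t-t')^{-1/2}$ gives $\|\nabla g_t^+\|\lesssim\beta$. The integral therefore has norm $O(t\beta)$.

Since $b-\widehat b=\rho^{-1}(D-\zeta\widehat b)$ and $\|\zeta\|\lesssim\beta$, we get
$$\|g_\lambda^+-A_\lambda(\rho^{-1}D)\|\lesssim\lambda\beta .$$

Write $D=D^0+\sum_l\partial_lD^l$, with all $\|D^l\|\lesssim\beta$. We have
$$P_t(\rho^{-1}\partial_lD^l)-\rho^{-1}P_t\partial_lD^l=[\partial_lP_t,\rho^{-1}]D^l-P_t(D^l\partial_l\rho^{-1}).$$
Integrating in $t$ and using (A.1) gives
$$\|g_\lambda^+-\rho^{-1}A_\lambda D\|\lesssim\lambda^{3/4}\beta.\tag{A.2}$$

*The backward residual.* Let $\xi_t^-$ be the residual $\xi^-$ computed on $[0,t]$. Define $g_t^-\in L^2$ by
$$\int g_t^-\varphi=\mathbf E[\xi_t^-\varphi(Y_t)].$$
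For smooth $\varphi$, Itô's formula and stationarity give
$$\frac d{dt}\int g_t^-\varphi=\int g_t^-L_b\varphi+\int(\nabla\rho-m-\rho\widehat b^*)\varphi .$$
Since $\widehat\rho\,\widehat b^*=\nabla\widehat\rho-\widehat m$, the source term equals
$$F^-=(2\Pi-I)D-\zeta\widehat b^* .$$
Thus
$$g_t^-=A_tF^--\sum_l\int_0^t\partial_lP_{t-t'}(b_lg_{t'}^-)\,dt' .$$

By (A.1), $\|A_t(\zeta\widehat b^*)\|\lesssim t^{3/4}\beta$. The same Gronwall inequality gives $\|g_t^-\|\lesssim\sqrt t\,\beta$, so the integral has norm $O(t\beta)$. Hence
$$\|g_\lambda^--(2\Pi-I)A_\lambda D\|\lesssim\lambda^{3/4}\beta.\tag{A.3}$$

*The middle increment.* Put
$$\mathcal K_b\varphi(y)=\mathbf E_y\Big[\mathbf K\Big(\frac{Y_\lambda-y}{\sqrt\lambda}\Big)\varphi(Y_\lambda)\Big].$$
The Girsanov density over time $\lambda$ differs from one by $O(\sqrt\lambda)$ in $L^4$. By Hölder's inequality,
$$|(\mathcal K_b-\mathcal K_0)\varphi|\lesssim\sqrt\lambda\,(P_\lambda|\varphi|^2)^{1/2}.$$
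Therefore $\|\mathcal K_b-\mathcal K_0\|_{L^2\to L^2}\lesssim\sqrt\lambda$.

Gaussian integration by parts in (6.4) shows that $\mathcal K_0$ has the symbol
$$\lambda(2jj^\top-|j|^2I)e^{-\lambda|j|^2/2}.$$
It is bounded and self-adjoint. As $(2\Pi-I)^2=I$, it satisfies
$$\mathcal K_0(2\Pi-I)=-\lambda\Delta P_\lambda .$$

*The mean.* By the Markov property, $\mathbf EZ_\lambda=\lambda^{-1}\langle g_\lambda^-,\mathcal K_bg_\lambda^+\rangle$. Using (A.2), (A.3) and the last identity, we find
$$\mathbf EZ_\lambda=\big\langle\nabla P_{\lambda/2}A_\lambda D,\ \nabla P_{\lambda/2}(\rho^{-1}A_\lambda D)\big\rangle+O(\lambda^{1/4}\beta^2).$$
By (A.1), moving $\rho^{-1}$ outside the second operator costs $O(\beta\cdot\lambda^{-1/4}\cdot\lambda^{1/2}\beta)$. This proves the first assertion.

*The variance.* Lemma A.1(a) gives
$$\mathbf E_y|\widehat b^*(Y_t)|^2\lesssim t^{-1/2}\|\widehat b^*\|_{L^{2d}}^2 .$$
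Thus each residual has second moment $O(\lambda)$, uniformly in its starting point. The middle factor has bounded second moment. Successive conditioning gives $\mathbf EZ_\lambda^2\lesssim1$.

Put $z(y)=\mathbf E_yZ_\lambda$. Conditioning at time $2\lambda$ and applying the Cauchy–Schwarz inequality gives
$$\|z\|\lesssim\lambda^{-1/2}\|g_\lambda^+\|\lesssim\beta .$$
Conditioning instead at time $\lambda$ gives, for every $\varphi\in L^2$,
$$|\mathbf E[Z_\lambda\varphi(Y_{3\lambda})]|\lesssim\lambda^{-1/2}\|g_\lambda^-\|\,\|\varphi\|\lesssim\beta\|\varphi\| .$$

Apply the last inequality with $\varphi=e^{3\lambda(i-1)L_b}(z-\int\rho z)$. By Lemma A.1(c), the covariance of $Z_\lambda$ with its $i$-th shift is $O(\beta^2e^{-\mathbf c\lambda(i-1)})$ for $i\ge1$. Summing the covariances gives
$$\operatorname{Var}\overline Z_\lambda\lesssim\frac\lambda T\Big(1+\frac{\beta^2}\lambda\Big),$$
which is the second assertion. ∎
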